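# Sharp Finite Time Identification in Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unstable Systems; Unit Roots; Least Squares; Heavy Tails; Sample Complexity; Non-Asymptotic Estimation

**Abstract.** Least squares identifies every regular, reachable linear system from one trajectory. The available bounds on the time this takes lose logarithmic factors when the system is unstable, and they are explicit only when the noise has a bounded density.

This paper determines the exact order of that time, jointly in the accuracy and the failure probability, under sub-Weibull noise. Stable, unit and explosive eigenvalues may occur together, and the noise may be discrete, degenerate, or a martingale difference sequence. There are three regimes, selected by the eigenvalue of smallest modulus. For every system and every tail exponent in $(0,2]$, we prove a matching lower bound for least squares. In the unit-root regime, the dependence on the accuracy has a phase transition at exponential tails.

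## 1 Introduction

Estimating the transition matrix of the linear system
$$x(t+1)=A_0x(t)+w(t+1),\qquad x(t)\in\mathbb R^p, \tag{1}$$
is a basic task in control and econometrics, where stability often cannot be assumed. The asymptotic behavior of least squares is well understood [2–5]. It includes inconsistency when an explosive eigenvalue has several independent eigenvectors [6]. Matrices without such an eigenvalue are called regular.

Faradonbeh, Tewari and Michailidis [1] gave a finite time theory for sub-Weibull noise with tail exponent $\alpha$. Write $L=\log(e/\delta)$. For regular $A_0$ with no eigenvalue on the unit circle, their main theorem gives accuracy $\epsilon$ with failure probability $O(\delta)$ once
$$\frac{n}{(\log n)^{4/\alpha}}\gtrsim \frac{L^{1+4/\alpha}-\log\psi(\delta)}{\epsilon^2}. \tag{2}$$
Here $\psi(\delta)$ is a quantile associated with the explosive modes, which they bound explicitly under a density assumption.

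Simchowitz et al. [7] treated non-explosive systems with Gaussian noise. Sarkar and Rakhlin [8] covered all regular matrices for isotropic sub-Gaussian noise with bounded densities, and indicated an extension to heavy tails. Their general error bound is $\mathrm{poly}(\log n,L)/\sqrt n$, or $\mathrm{poly}(\log n,L)/n$ in the absence of stable eigenvalues. For stable systems, sharp sub-Gaussian bounds appear in [9,10], and noise with finitely many moments is studied in [11]. Large deviations for scalar Gaussian systems are obtained in [12]. These results do not determine the cost of heavy tails in an unstable system.

We show that the time required by least squares has order
$$N(\epsilon,L)=\begin{cases}
\dfrac{L}{\epsilon^2}+\dfrac{L^{2/\alpha}}{\epsilon}, & |\lambda_{\min}(A_0)|<1,\\[3mm]
\dfrac{L}{\epsilon}+\dfrac{L^{1/2+1/\alpha}}{\epsilon^{1/2+\beta}}, & |\lambda_{\min}(A_0)|=1,\\[3mm]
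L+\log\dfrac1\epsilon, & |\lambda_{\min}(A_0)|>1,
\end{cases}\qquad \beta=\Big(1-\frac1\alpha\Big)_+ . \tag{3}$$
Compared with (2), unit roots are allowed, and both $\log n$ and $\psi$ disappear. The tail exponent enters only through an additive term. The upper bound holds simultaneously at all later times, and the lower bound holds for each individual system.

Three technical issues arise. First, explosive modes require quantitative anti-concentration without a density. Second, truncating the noise at its maximum is too wasteful, so for unit roots we work with sums and iterated sums over blocks of length about $1/\epsilon$. Third, the three kinds of modes must be shown to be nearly orthogonal already at time (3).

Section 2 formulates the problem. Section 3 treats stable, unit-root and explosive modes in turn, and then general systems. Proofs are in the appendices.

### 1.1 Notations

Transpose and conjugate transpose are $A'$ and $A^*$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. An eigenvalue of smallest modulus is $\lambda_{\min}(A)$, and $y_+=\max(y,0)$.

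Positive constants $c,K$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A_0$ and the parameters $C,b,d,\alpha$ below. They may change between occurrences. In a hypothesis, $K$ denotes a sufficiently large constant.

## 2 Problem Formulation and Preliminaries

Given $x(0),\dots,x(n)$, the least-squares estimate and its error are
$$\hat A_n=\sum_{t<n}x(t+1)x(t)'\,V(n)^{-1},\qquad V(n)=\sum_{t<n}x(t)x(t)',\qquad \Delta_n=\hat A_n-A_0 .$$
We set $\|\Delta_n\|=\infty$ if $V(n)$ is singular. We also write $w(0)=x(0)$.

**Assumption 1 (Sub-Weibull noise).** The sequence $w(t)$ is adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_{-1}$ trivial. For some $C\succeq0$, $b,d>0$ and $\alpha\in(0,2]$,
$$\mathbb E[w(t)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[w(t)w(t)'\mid\mathcal F_{t-1}]\succeq C\qquad(t\ge1),$$
$$\mathbb P(|w(t)|>y\mid\mathcal F_{t-1})\le b\,e^{-y^\alpha/d}\qquad(t\ge0,\ y>0).$$

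This includes the independent noise of [1]. Tails lighter than Gaussian are covered by $\alpha=2$.

**Definition 1 (Reachability).** The pair $[A_0,C]$ is reachable if $\sum_{i<p}A_0^iCA_0'^{\,i}\succ0$.

**Definition 2 (Regularity).** The matrix $A_0$ is regular if each eigenvalue of modulus greater than one has geometric multiplicity one.

Assumption 1, reachability and regularity are in force throughout.

**Example 1.** Let $A_0=\mathrm{diag}\big(\tfrac12,\big[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\big],2\big)$ and $w(t)=\xi_t(1,0,1,1)'$. Take the $\xi_t$ i.i.d., centered, nonconstant, integer valued and sub-Weibull. One discrete disturbance then drives a stable mode, a double integrator and an explosive mode. Our assumptions hold, while those of the main theorems of [1,7,8] do not.

A real change of coordinates conjugates both $A_0$ and $\hat A_n$, so it affects only constants. For the analysis we therefore take
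$$A_0=\mathrm{diag}(A_s,A_u,A_e),$$
where the blocks have their eigenvalues inside, on and outside the unit circle. Empty blocks are omitted.

For $\sigma\in\{s,u,e\}$, let $x_\sigma,w_\sigma,C_\sigma$ be the corresponding parts of $x,w,C$. Taking diagonal blocks in Definition 1 gives $\sum_{i<p}A_\sigma^iC_\sigma A_\sigma'^{\,i}\succ0$. In particular,
$$\ell C_\sigma\ell^*>0\quad\text{for every left (row) eigenvector }\ell\text{ of }A_\sigma. \tag{4}$$

Let $X_\sigma$ and $W$ have rows $x_\sigma(t)'$ and $w(t+1)'$, for $0\le t<n$. Put
$$V_\sigma=V_\sigma(n)=X_\sigma'X_\sigma,\qquad U_\sigma=X_\sigma V_\sigma^{-1/2}.$$

## 3 Main results

Each of the first three subsections concerns one block, whether or not the others are present. Below, $L\ge1$, and $\nu,m$ are positive integers.

### 3.1 Stable systems

In the stable block, heavy tails add one term to the Gaussian deviation bound.

**Lemma 1.** If $\nu\ge KL^{2/\alpha}$, then with probability at least $1-Ke^{-L}$, for all $n\in[\nu,2\nu]$,
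$$c\nu I\preceq V_s\preceq K\nu I,\qquad \|X_s'W\|\lesssim\sqrt{\nu L}+L^{2/\alpha}.$$

### 3.2 Unit-root systems

The next lemma allows arbitrary Jordan blocks and complex unit roots. The parameter $m$ will be of order $1/\epsilon$.

**Lemma 2.** Suppose $m\ge K$ and
$$\nu\ge K\big(mL+m^{1/2+\beta}L^{1/2+1/\alpha}\big). \tag{5}$$
Put $H=\nu+m^{2\beta}L^{2/\alpha}$, so that $mH\lesssim\nu^2/L$. With probability at least $1-Ke^{-L}$, for all $n\in[\nu,2\nu]$,
$$V_u\succeq \frac{c\nu^2}{L}I,\qquad \max_{t\le n}|V_u^{-1/2}x_u(t)|^2\lesssim\frac1m,\qquad \|U_u'W\|^2+\|U_u'X_s\|^2\lesssim\frac Hm .$$

**Remark 1.** The scalar random walk started at zero gives an informal explanation of (5). Its error is $(x(n)^2-\sum_t w(t)^2)/(2V(n))$. With probability about $e^{-L}$, the walk stays within distance $\sqrt{n/L}$ of zero, and $V(n)\approx n^2/L$. At a similar cost, the last $m$ steps can move it by $L^{1/\alpha}m^{1-1/\alpha}$.

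For $\alpha\le1$, a single jump is most harmful. For $\alpha>1$, it is a push lasting $1/\epsilon$ steps, since a longer push inflates $V(n)$. Equating the squared displacement with $\epsilon n^2/L$ gives the second unit-root term in (3).

### 3.3 Explosive systems

As in [1–3], the explosive block is governed by
$$z=x_e(0)+\sum_{t\ge1}A_e^{-t}w_e(t).$$
The absence of atoms for such series is due to Lai and Wei [13]. We need a quantitative version. For i.i.d. noise with finitely many values, it corresponds to the known Hölder regularity of self-similar measures; see [14].

**Proposition 1.** For every left eigenvector $\ell$ of $A_e$ with $|\ell|=1$, and every $y>0$,
$$\mathbb P(|\ell z|\le y)\le Ky^{c}.$$

This replaces the density assumption in the following lemma.

**Lemma 3.** If $\nu\ge K$, then with probability at least $1-e^{-c\nu}$, for all $n\in[\nu,2\nu]$,
$$V_e\succeq e^{c\nu}I,\qquad \sum_{t<n}|V_e^{-1/2}x_e(t)|\le K.$$
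On this event, every matrix $Y$ with rows $Y_0',\dots,Y_{n-1}'$ satisfies
$$\|U_e'Y\|\lesssim\max_t|Y_t|. \tag{6}$$

### 3.4 General systems

The three blocks interact weakly.

**Lemma 4.** Let $m\ge K$, and suppose one of the following holds:

1. $|\lambda_{\min}(A_0)|<1$ and $\nu\ge K(m^2+mL^{2/\alpha})$;
2. $|\lambda_{\min}(A_0)|=1$ and (5) holds.

With probability at least $1-Ke^{-L}$, for all $n\in[\nu,2\nu]$,
$$V(n)\succeq c\nu I,\qquad \big\|\Delta_n-[\,W'X_sV_s^{-1},\,0,\,0\,]\big\|\lesssim 1/m .$$
In the second case, the subtracted matrix is zero.

This leads to the main result.

**Theorem 1.** Suppose Assumption 1 holds, $A_0$ is regular and $[A_0,C]$ is reachable. There is $K<\infty$ such that for all $\epsilon,\delta\in(0,1)$, with $L=\log(e/\delta)$ and $N$ as in (3),
$$\mathbb P\Big(\sup_{n\ge KN(\epsilon,L)}\|\hat A_n-A_0\|>\epsilon\Big)\le\delta .$$

For the converse, take $x(0)=0$ and
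$$w(t)=R\big(\gamma(t)+\theta(t)\big),\qquad RR'=C/2. \tag{7}$$
All coordinates of all $\gamma(t),\theta(t)\in\mathbb R^p$ are independent. Those of $\gamma(t)$ are standard normal. Those of $\theta(t)$ have density proportional to $e^{-\kappa|y|^\alpha}$, with $\kappa$ chosen to give variance one. This noise is i.i.d. with covariance $C$, and satisfies Assumption 1 for suitable $b,d$.

**Theorem 2.** Let $A_0$ be any regular matrix, let $[A_0,C]$ be reachable, and let $\alpha\in(0,2]$. Under (7), there is $c>0$ such that for all $\epsilon,\delta\in(0,c)$, some integer $n\ge cN(\epsilon,\log(e/\delta))$ satisfies
$$\mathbb P\big(V(n)\succ0,\ \|\hat A_n-A_0\|>\epsilon\big)>\delta .$$

Thus there is no system for which the order in Theorem 1 can be improved under these assumptions. This remains so for i.i.d. noise, and when accuracy is required at each later time separately.

## 4 Concluding Remarks

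The time least squares needs under sub-Weibull noise is given by (3), up to constants depending on the system and the noise class. Its order depends on the spectrum only through the position of $\lambda_{\min}(A_0)$ relative to the unit circle.

We have not optimized the constants in the dimension, a question addressed for stable systems in [9,10]. Theorem 2 concerns least squares and does not rule out better robust estimators. Uniformity as eigenvalues approach the unit circle, and noise with polynomial tails, are outside the scope of this paper.

## Appendix A. Proofs of Main Results

All propositions are proved in Appendix B. The first one below collects martingale bounds of a standard kind; compare [15].

**Proposition 2.** Let $\xi_t$ be real and adapted, and let $r\ge1$, $\tau>0$.

(a) If the $\xi_t$ are square-integrable martingale differences, then with probability at least $1-2e^{-r}$, for all $n$,
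$$\Big|\sum_{t\le n}\xi_t\Big|\le\tau r+\frac1\tau\sum_{t\le n}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+\sum_{t\le n}(|\xi_t|-\tau)_+ .$$

For the remaining parts, suppose $\mathbb E[e^{\kappa|\xi_t|^q}\mid\mathcal F_{t-1}]\le2$ for some $\kappa,q>0$. Each bound holds with probability at least $1-3e^{-r}$, with constants depending on $\kappa,q$.

(b) $\sum_{t\le m}|\xi_t|^q\mathbf 1\{|\xi_t|>\tau\}\lesssim r+m(1+\tau)^{-4}$.

(c) For martingale differences, $\max_{n\le m}|\sum_{t\le n}\xi_t|\lesssim\sqrt{mr}+m^{(1-1/q)_+}r^{1/q}$.

(d) If $q\le1$, then $\sum_{t\le m}|\xi_t|\lesssim m+r^{1/q}$.

The sequence $x_s$ is a convolution of $w_s$ with a geometrically decaying kernel. So (d), with $q=\alpha/2$, gives with probability at least $1-3e^{-L}$
$$\sum_{t=0}^{2\nu}|x_s(t)|^2\lesssim\sum_{t=0}^{2\nu}|w(t)|^2\lesssim\nu+L^{2/\alpha}. \tag{8}$$

Define
$$\Gamma_{\sigma,k}=\sum_{i<k}A_\sigma^iA_\sigma'^{\,i},\qquad G_k=\Gamma_{u,k}/k,\qquad |v|_k=(v'G_kv)^{1/2}.$$
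The Jordan decomposition gives
$$A_u^i=\sum_\lambda\sum_{r=0}^{p-1}i^r\lambda^iB_{\lambda,r}, \tag{9}$$
where $\lambda$ runs over the distinct eigenvalues of $A_u$ and $B_{\lambda,0}$ is the spectral projector. Let $\Phi_k$ be the family of functions $i\mapsto(i/k)^r\lambda^i$ with these indices. It is closed under conjugation.

**Proposition 3.** There is $k_0\ge p$ such that the following hold for $k'\ge k\ge k_0$.

(a) If $f=\sum_{\phi\in\Phi_k}c_\phi\phi$, then
$$\max_\phi|c_\phi|\asymp\Big(\frac1k\sum_{i<k}|f(i)|^2\Big)^{1/2}\asymp\max_{0\le i\le2k}|f(i)|.$$

(b) We have $|v|_k\asymp\max_{\lambda,r}k^r|v'B_{\lambda,r}|$. Consequently,
$$|v|\lesssim|v|_k\lesssim|v|_{k'}\lesssim(k'/k)^{p-1}|v|_k,\qquad |A_u'^{\,i}v|_k\lesssim|v|_k\quad(0\le i\le2k).$$

The next bound uses the block small-ball method of [7].

**Proposition 4.** For $\sigma\in\{s,u\}$ and $k\ge k_0$,
$$\sum_{i<k}A_\sigma^iC_\sigma A_\sigma'^{\,i}\succeq c\Gamma_{\sigma,k}. \tag{10}$$
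If $\nu\ge KkL$, then $V_\sigma(\nu)\succeq c\nu\Gamma_{\sigma,k}$ with probability at least $1-2e^{-L}$.

### A.1 Proof of Lemma 1

Proposition 4 with $k=k_0$, together with (8), gives the bounds on $V_s$.

Let $\xi_t$ be a fixed entry of $w(t)x_s(t-1)'$. Apply Proposition 2(a) with $r=L$ and $\tau=\sqrt{\nu/L}$. By (8), the first two terms are $O(\sqrt{\nu L})$.

For the third term, put $w(t)=0$ for $t<0$. Stability gives geometric probability weights $\pi_i$ such that $|\xi_t|\le K_1\sum_{i\ge0}\pi_i|w(t-i)|^2$. By convexity, $\alpha\le2$, and Proposition 2(b),
$$\begin{aligned}
\sum_{t\le2\nu}(|\xi_t|-\tau)_+&\le\sum_{t=0}^{2\nu}\big(K_1|w(t)|^2-\tau\big)_+\\
&\lesssim\Big(\sum_{t=0}^{2\nu}|w(t)|^\alpha\mathbf 1\{K_1|w(t)|^2>\tau\}\Big)^{2/\alpha}
\lesssim(L+\nu\tau^{-2})^{2/\alpha}\lesssim L^{2/\alpha}.
\end{aligned}$$
A union bound over the entries finishes the proof. ∎

### A.2 Proof of Lemma 2

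Fix a block length $m\ge k_0$ and a block index $j\ge0$. For $\phi,\psi\in\Phi_m$ and $0\le i\le m$, set
$$M_\phi(i)=\sum_{l=1}^i\phi(l)w(jm+l),\qquad S_{\phi\psi}(i)=\sum_{l=1}^i\phi(l)w(jm+l)M_\psi(l-1)'.$$
Define the energy of the block by
$$H_j=\max_{i,\phi,\psi}\big(|M_\phi(i)|^2+\|S_{\phi\psi}(i)\|\big).$$
Note that $|w(jm+l)|\le2\sqrt{H_j}$ for $1\le l\le m$.

**Proposition 5.** (a) For $r\ge1$,
$$\mathbb P\big(H_j>K(mr+m^{2\beta}r^{2/\alpha})\mid\mathcal F_{jm}\big)\le e^{-r}.$$
For each $J$, with probability at least $1-6e^{-L}$,
$$\sum_{j<J}H_j\lesssim m(J+L)+m^{2\beta}L^{2/\alpha}.$$

(b) For a real vector $v$, let $a_j=\max_{0\le l\le2m}|v'A_u^lx_u(jm)|$. For $0\le i\le m$ and $i\le i'\le2m$, deterministically,
$$\Big|\sum_{l=1}^iv'A_u^{i'-l}w_u(jm+l)\Big|\lesssim|v|_m\sqrt{H_j}, \tag{11}$$
$$\Big|\sum_{l=1}^iw(jm+l)\,v'x_u(jm+l-1)\Big|\lesssim a_j\sqrt{H_j}+|v|_mH_j. \tag{12}$$

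Apply Proposition 4 with an integer $k\asymp\nu/L$, which by (5) can be taken at least $m$. Combine it with Propositions 3(b) and 5(a), and with (8). With probability at least $1-Ke^{-L}$,
$$V_u(\nu)\succeq\mu G_m,\qquad \sum_{j\le2\nu/m}H_j+\sum_{t=0}^{2\nu}\big(|w(t)|^2+|x_s(t)|^2\big)\lesssim H,$$
where $\mu=c\nu^2/L\gtrsim mH$. Since $G_m\succeq cI$, the first claim follows. The rest of the proof is deterministic on this event.

*Individual states and the noise.* Fix $n\in[\nu,2\nu]$ and $v$ with $v'V_uv=1$, so that $|v|_m\le\mu^{-1/2}$. Put $f(t)=v'x_u(t)$ and $J=\lfloor n/m\rfloor$. For $j<J$, Proposition 3(a) and (11) give
$$a_j^2\lesssim\frac1m\sum_{i<m}f(jm+i)^2+\frac{H_j}{\mu}.$$
For the last block, expand $x_u(Jm)$ from time $(J-1)m$. Using (11) with $i=m$, and then Proposition 3(a), gives $a_J\lesssim a_{J-1}+\sqrt{H_{J-1}/\mu}$. Hence
$$\sum_{j\le J}a_j^2\lesssim\frac1m+\frac H\mu\lesssim\frac1m.$$
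Now (11) yields $\max_{t\le n}f(t)^2\lesssim1/m$. By (12) and Cauchy–Schwarz,
$$\Big|\sum_{t<n}w(t+1)f(t)\Big|\lesssim\sqrt{H/m}+H/\sqrt\mu\lesssim\sqrt{H/m}.$$
Taking the supremum over $v$ proves the second claim and the bound on $U_u'W$.

*The stable block.* By (1), the matrix $Y=X_u'X_s$ satisfies
$$Y-A_uYA_s'=Z:=A_u\sum_{t<n}x_u(t)w_s(t+1)'+\sum_{t=0}^nw_u(t)x_s(t)'-x_u(n)x_s(n)'.$$
The columns of $A_uX_u'$ are $x_u(t+1)-w_u(t+1)$. Therefore
$$\|V_u^{-1/2}A_uV_u^{1/2}\|=\|V_u^{-1/2}A_uX_u'\|\lesssim1+m^{-1/2}+\sqrt{H/\mu}\lesssim1. \tag{13}$$
Bounding the three terms of $Z$ in turn gives
$$\|V_u^{-1/2}Z\|\lesssim\sqrt{H/m}+H/\sqrt\mu+\sqrt{H/m}\lesssim\sqrt{H/m}.$$

The linear map $\mathcal T:Y\mapsto A_uYA_s'$ has spectral radius below one. By Cayley–Hamilton, $(I-\mathcal T)^{-1}$ is a fixed polynomial in $\mathcal T$. So $Y$ is a fixed finite linear combination of the matrices $A_u^iZA_s'^{\,i}$, and (13) gives $\|V_u^{-1/2}Y\|\lesssim\sqrt{H/m}$. ∎

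### A.3 Proof of Lemma 3

By regularity, $A_e$ has a real cyclic vector $g$. Write $z=Zg$, where $Z$ is a real polynomial in $A_e$ of degree less than the size of $A_e$. Then $\|Z\|\lesssim|z|$. The eigenvalues of $Z$ are $\ell z/\ell g$, where $\ell$ runs over one unit left eigenvector for each eigenvalue of $A_e$. Cyclicity ensures $\ell g\ne0$.

We have $x_e(t)=A_e^tz-\rho(t)$, where $\rho(t)=\sum_{i\ge1}A_e^{-i}w_e(t+i)$ has uniformly bounded expected norm. Fix a small $\kappa>0$. By Proposition 1 and Markov's inequality, except with probability $Ke^{-c\kappa\nu}$,
$$\min_\ell|\ell z|\ge e^{-\kappa\nu},\qquad |z|\le e^{\kappa\nu},\qquad \sum_{t\le2\nu}|\rho(t)|\le\nu e^{\kappa\nu}.$$
The adjugate formula then gives $\|Z^{-1}\|\lesssim e^{2p\kappa\nu}$.

Put $T_n=Z^{-1}A_e^{-n}$. Since $\|A_e^{-n}\|$ decays exponentially, a sufficiently small $\kappa$ gives, for large $\nu$ and all $n\in[\nu,2\nu]$,
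$$\|T_n\|\le e^{-c\nu},\qquad \sum_{t<n}|T_nx_e(t)-A_e^{t-n}g|\le e^{-c\nu}.$$
The vectors $A_e^{-i}g$, $i\ge1$, have summable norms, and the first $p$ of them span the space. Thus $\sum_{t<n}|T_nx_e(t)|\lesssim1$ and $T_nV_eT_n'\succeq cI$. The latter is equivalent to $V_e^{-1}\preceq KT_n'T_n$, and both claims follow. The triangle inequality gives (6). ∎

### A.4 Proof of Lemma 4

Let $H$ be as in Lemma 2. In case 1, condition (5) also holds and $H\lesssim\nu$, because $\beta\le1/2$ and $\alpha\le2$. Work on (8) and on the events of Lemmas 1–3 for the nonempty blocks.

Put $U=[U_s,U_u,U_e]$, $D=\mathrm{diag}(V_\sigma^{1/2})$ and $U'U=I+\Omega$. The diagonal blocks of $\Omega$ vanish. Lemma 2 and (6) give $\|U_e'U_u\|\lesssim m^{-1/2}$.

In case 1, a union bound gives, with probability at least $1-e^{-L}$,
$$\max_{t\le2\nu}|x_s(t)|^2\lesssim\max_{t\le2\nu}|w(t)|^2\lesssim(L+\log\nu)^{2/\alpha}\lesssim L^{2/\alpha}+\sqrt\nu\lesssim\nu/m.$$
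Lemmas 1–3 then imply
$$\|U_e'U_s\|+\|U_u'U_s\|\lesssim m^{-1/2},\qquad \|U'W\|\lesssim\sqrt{\nu/m},\qquad \|D^{-1}\|\lesssim\nu^{-1/2}.$$
In case 2, we have $\|U'W\|\lesssim\|W\|\lesssim\sqrt H$ and $\|D^{-1}\|\lesssim\sqrt L/\nu\lesssim(mH)^{-1/2}$.

In both cases, therefore,
$$\|\Omega\|\lesssim m^{-1/2},\qquad \|D^{-1}\|\,\|U'W\|\lesssim m^{-1/2}.$$
For large $m$ we get $\|\Omega\|\le1/2$, so $V(n)=D(I+\Omega)D\succeq c\nu I$. Since $\Delta_n'=D^{-1}(I+\Omega)^{-1}U'W$,
$$\|\Delta_n'-D^{-1}U'W\|\le2\|D^{-1}\|\,\|\Omega\|\,\|U'W\|\lesssim1/m .$$

The stable block of $D^{-1}U'W$ is $V_s^{-1}X_s'W$. Its unit-root block has norm $\lesssim(mH)^{-1/2}(H/m)^{1/2}=1/m$. Its explosive block has norm $\lesssim e^{-c\nu}\sqrt H\lesssim1/m$, because $m\le\nu$ and $H\lesssim\nu^2$. ∎

### A.5 Proof of Theorem 1

We first show that, for every $L\ge1$ and $\nu\ge KN(\epsilon,L)$,
$$\mathbb P\Big(\max_{\nu\le n\le2\nu}\|\Delta_n\|>\epsilon\Big)\le Ke^{-L}. \tag{14}$$
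If $|\lambda_{\min}(A_0)|\le1$, apply Lemma 4 with $m$ a large multiple of $\lceil1/\epsilon\rceil$. When a stable block is present, Lemma 1 bounds the remaining term by $K(\sqrt{L/\nu}+L^{2/\alpha}/\nu)$. If $|\lambda_{\min}(A_0)|>1$, Lemma 3 and (8) give
$$\|\Delta_n\|\le\|V_e^{-1/2}\|\,\|W\|\lesssim e^{-c\nu}\nu^{1/\alpha}.$$
This proves (14) in all cases.

Now put $L_j=L+j+K_1$ for $j\ge0$. Every exponent of $L$ in (3) is at most $2/\alpha$. Hence
$$N(\epsilon,L_j)\le(1+j+K_1)^{2/\alpha}N(\epsilon,L)\lesssim2^jN(\epsilon,L).$$
If $\nu$ is a sufficiently large multiple of $N(\epsilon,L)$, then (14) applies to every pair $(2^j\nu,L_j)$. For large $K_1$, the failure probabilities sum to at most $\delta$. ∎

### A.6 Proof of Theorem 2

Throughout, $\epsilon$ is small and $L$ is large. We use four elementary facts.

* **(F1)** If $\mathbb Q(F)\ge1/2$, then $\mathbb P(F)\ge\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}$. This follows from data processing for relative entropy.
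* **(F2)** For fixed $g\in\mathrm{range}(R)$, the noise $w(t)$ can be translated by $ag$ at an entropy cost $O(\min(a^2,|a|^\alpha))$. Translating $\gamma(t)$ costs $O(a^2)$, and translating $\theta(t)$ costs $O(1+|a|^\alpha)$.
* **(F3)** Let $Z$ be centered Gaussian with covariance between $cI$ and $KI$. If $Y$ is independent of $Z$ and $\mathbb E|Y|^2\le K$, then $Y+Z$ has density at least $c'>0$ on the unit ball.
* **(F4)** The law of $w(t)$ is symmetric, and $\max_\pm\|y\pm\xi\|\ge\|\xi\|$ in any norm.

**Case 1: $|\lambda_{\min}(A_0)|<1$.** By (4), choose $g=Rg_0$ with $g_s\ne0$.

*First suppose $L/\epsilon^2\ge K_1L^{2/\alpha}/\epsilon$.* Put $n=\lfloor c_1L/\epsilon^2\rfloor$ and $\eta=K_2\epsilon$. The constants are chosen in the order $K_2,c_1,K_1$. Let $f(t)$ be the first coordinate of $x_s(t)$. Define $\mathbb Q$ by giving $\gamma(t+1)$ conditional mean $\eta f(t)g_0$ for $t<n$.

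Under $\mathbb Q$, the transition matrix of $x_s$ is an $O(\eta)$ perturbation of $A_s$, so it is uniformly stable for small $\epsilon$. Thus $\mathbb E_{\mathbb Q}f(t)^2\lesssim1$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)\lesssim\eta^2n$. By Chebyshev's inequality, the event
$$F=\Big\{\Big|\sum_{t<n}\big(w(t+1)-\eta f(t)g\big)f(t)\Big|\le K\sqrt n\Big\}$$
has $\mathbb Q(F)\ge1/2$. For small $c_1$, (F1) gives $\mathbb P(F)\ge e^{-L/2}/4$.

For large $K_1$ and $L$, Lemmas 1 and 4 apply under $\mathbb P$ with $\nu=n$, $m=\lceil1/\epsilon\rceil$ and level $2L$. On their events and $F$, we have $\|W'X_s\|\ge c\eta n-K\sqrt n$. Since $n^{-1/2}\le\epsilon$,
$$\|\Delta_n\|\ge cK_2\epsilon-K\epsilon>\epsilon$$
for large $K_2$. This intersection has probability at least $e^{-L/2}/4-Ke^{-2L}>\delta$.

*Otherwise, $N(\epsilon,L)\lesssim L^{2/\alpha}/\epsilon$.* Put $n=\lfloor c_2L^{2/\alpha}/\epsilon\rfloor$, $a=\sqrt{K_3\epsilon n}$ and $V=V(n)$. Apply Lemmas 1 and 4 with fixed large values of $m$ and of the level. There is an $\mathcal F_{n-1}$-event of probability at least $1/2$ on which
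$$V\succeq cnI,\qquad V_s\preceq KnI,\qquad |w(n-i)|\le K\quad(1\le i<p).$$

Let $B=\{Ry:|y-ag_0|\le1\}$. Then $\mathbb P(w(t)\in B)\ge ce^{-Ka^\alpha}$. For large $a$, every $\xi\in B$ satisfies
$$|V^{-1}\xi|\ge\frac{\xi'V^{-1}\xi}{|\xi|}\ge\frac{\xi_s'V_s^{-1}\xi_s}{|\xi|}\gtrsim\frac an .$$
By (F4), with conditional probability at least $ce^{-Ka^\alpha}$, we have $w(n)\in\pm B$ and $|V^{-1}x(n)|\gtrsim a/n$.

By Cayley–Hamilton, $x(n)$ is a fixed scalar combination of $x(n-1),\dots,x(n-p)$, plus a fixed linear function of $w(n),\dots,w(n-p+1)$. Also, $|V^{-1/2}x(t)|\le1$ for $t<n$. Hence $x(n)'V^{-1}x(n)\lesssim1+a^2/n\lesssim1$ once $K_3\epsilon\le1$, and
$$|V(n+1)^{-1}x(n)|=\frac{|V^{-1}x(n)|}{1+x(n)'V^{-1}x(n)}\gtrsim\frac an .$$

Finally, $\Delta_{n+1}$ is an $\mathcal F_n$-measurable matrix plus $w(n+1)x(n)'V(n+1)^{-1}$. Use (F4) again, with $w(n+1)\in\pm B$. We obtain $\|\Delta_{n+1}\|\ge ca^2/n=cK_3\epsilon$ with total probability at least
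$$c\exp\big(-K(K_3c_2)^{\alpha/2}L\big).$$
Take $K_3$ large and then $c_2$ small.

**Case 2: $|\lambda_{\min}(A_0)|=1$.** The next proposition makes Remark 1 rigorous for an arbitrary system.

**Proposition 6.** Under (7), suppose $|\lambda_{\min}(A_0)|=1$. There are $c_0>0$ and an integer $K_0$ with the following property. Let the integers $J,m,k$ and the real number $y>0$ satisfy
$$J\ge1,\qquad m\ge K_0,\qquad k\ge K_0m,\qquad K_0Jk\le y^2\le Jk^2/m.$$
Put $n=Jk+m$ and $a=y/m$. Then
$$\mathbb P\Big(V(n)\succ0,\ \|\Delta_n\|\ge\frac{c_0y^2}{Jk^2}\Big)\ge e^{-KJ-Km\min(a^2,a^\alpha)}-e^{-cn}.$$

Take $\eta=2\epsilon/c_0$, $J=\lfloor c_3L\rfloor$, and
$$k_1=K_0/\eta,\qquad k_2=J^{1/\alpha-1/2}\eta^{-1/2-\beta},\qquad k=\lceil\max(k_1,k_2)\rceil,\qquad y^2=\eta Jk^2.$$
Let $m=K_0$ if $\alpha\le1$ and $k_2>k_1$. Otherwise let $m=\lfloor1/\eta\rfloor$. For small $\epsilon$, the hypotheses of Proposition 6 hold.

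If $k_2\le k_1$, then $ma^2=y^2/m\lesssim J$. If $k_2>k_1$, then $y\lesssim J^{1/\alpha}\eta^{-\beta}$, so
$$ma^\alpha\lesssim Jm^{1-\alpha}\eta^{-\alpha\beta}\lesssim J.$$
Thus $\|\Delta_n\|\ge2\epsilon$ with probability at least $e^{-KJ}-e^{-cJk}$. This exceeds $\delta$ when $c_3$ and $\epsilon$ are small and $L$ is large. Moreover, $n\ge Jk\gtrsim N(\epsilon,L)$.

**Case 3: $|\lambda_{\min}(A_0)|>1$.** It suffices to exhibit failure at some $n\asymp\log(1/\epsilon)$ and at some $n\asymp L$.

For large $n$, each of the events $V(n)\succ0$, $\|V(n)\|\le e^{Kn}$ and $|x(n-1)|\ge c$ has probability at least $3/4$. These follow respectively from Lemma 3, Markov's inequality and the Gaussian part of $w(n-1)$. Applying (F4) to $w(n)$ gives, with probability bounded below,
$$\|\Delta_n\|\ge|w(n)|\,|x(n-1)|/\|V(n)\|\ge ce^{-Kn}.$$
This proves failure at $n=\lfloor c_4\log(1/\epsilon)\rfloor$ for small $c_4$.

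Next, least squares is an orthogonal projection and $x(0)=0$. Therefore $\hat A_nV(n)\hat A_n'\preceq V(n)+x(n)x(n)'$, and
$$(\det\hat A_n)^2\le1+x(n)'V(n)^{-1}x(n). \tag{15}$$
Fix $r\in(0,1)$ with $1+r^2<(\det A_0)^2$. By Lemma 3, fix $n_0$ such that $V(n_0)\succeq I$ and $|x(n_0)|\le K$ with probability at least $1/2$.

On this event, for $n\ge n_0+p$, fact (F3) applies conditionally on $\mathcal F_{n_0}$ to
$$A_0^{n_0-n}x(n)=x(n_0)+\sum_{i=1}^{n-n_0}A_0^{-i}w(n_0+i).$$
So $|x(n)|\le r$ with conditional probability at least $c(r\|A_0\|^{-n})^p\ge e^{-Kn}$. In that case (15) gives $(\det\hat A_n)^2\le1+r^2$, which keeps $\hat A_n$ a fixed positive distance from $A_0$. Take $n=\lfloor c_5L\rfloor$ with $c_5$ small. ∎

## Appendix B. Proofs of Auxiliary Results

We use the following standard facts, including their conditional forms.

* **(P1)** If $Y$ is centered, $\mathbb E|Y|^2\ge cs^2$ and $\mathbb E|Y|^4\le Ks^4$, then $\mathbb P(|y+Y|\ge c's)\ge c'$ for every constant $y$. This is the Paley–Zygmund inequality applied to $|y+Y|^2$.
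* **(P2)** For deterministic $v_t$, Burkholder's inequality gives $\mathbb E|\sum_{t\ge1}v_t'w(t)|^4\lesssim(\sum_t|v_t|^2)^2$.
* **(P3)** If each of $J$ adapted events has conditional probability at least $c$, then at least $cJ/2$ occur, except with probability $e^{-c^2J/2}$. This follows from the Azuma–Hoeffding inequality.

### B.1 Proof of Proposition 1

Let $\ell A_e=\lambda\ell$ and $q=\min(\alpha,1)$. Write
$$f(t)=\ell x_e(t)=\lambda^t\ell z-\rho(t),\qquad \rho(t)=\sum_{i\ge1}\lambda^{-i}\ell w_e(t+i).$$
Take integers $h,J\ge1$. The constants in (16) and (17) below do not depend on them. We have
$$\lambda^{-h}f((j+1)h)=f(jh)+\sum_{i=1}^h\lambda^{-i}\ell w_e(jh+i).$$
By (4), (P1) and (P2), this has modulus at least $c$ with conditional probability at least $c$. By (P3), except with probability $e^{-cJ}$,
$$\sum_{j=1}^J|f(jh)|^q\ge cJ|\lambda|^{qh}. \tag{16}$$

Subadditivity gives $\sum_{t=1}^{Jh}|\rho(t)|^q\le\sum_t\omega_t|w(t)|^q$, with deterministic weights satisfying $0\le\omega_t\le K$ and $\sum_t\omega_t\le KJh$. By Assumption 1 and conditional Jensen,
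$$\mathbb E\exp\Big(c\sum_t\omega_t|w(t)|^q\Big)\le e^{KJh}.$$
Thus $\sum_{t=1}^{Jh}|\rho(t)|^q\le KJh$, except with probability $e^{-J}$. On this event, $|\ell z|\le|\lambda|^{-Jh}$ implies
$$\sum_{j=1}^J|f(jh)|^q\le J(1+Kh). \tag{17}$$

Fix $h$ so large that (16) and (17) are incompatible. Then $\mathbb P(|\ell z|\le|\lambda|^{-Jh})\le2e^{-cJ}$ for every $J\ge1$, which implies the claim. ∎

### B.2 Proof of Proposition 2

(a) For all real $y$, we have $e^{y-(y-1)_+}\le1+y+y^2$. Hence
$$\exp\sum_{t\le n}\Big(\xi_t/\tau-(\xi_t/\tau-1)_+-\tau^{-2}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\Big)$$
is a supermartingale. Apply Ville's inequality, and repeat with $-\xi_t$.

(b) The conditional expectation of $\exp(\frac\kappa2|\xi_t|^q\mathbf 1\{|\xi_t|>\tau\})$ is at most $1+2e^{-\kappa\tau^q/2}$. Iterate, apply Markov's inequality, and use $e^{-\kappa\tau^q/2}\lesssim(1+\tau)^{-4}$.

(c) Take $\tau=\sqrt{m/r}$. The first two terms in (a) are $O(\sqrt{mr})$, and the sum in (b) is $O(r)$. Bound the last term in (a) using $\|y\|_1\le m^{(1-1/q)_+}\|y\|_q$ on $\mathbb R^m$.

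(d) Apply (c) to $|\xi_t|-\mathbb E[|\xi_t|\mid\mathcal F_{t-1}]$, which satisfies the exponential moment condition with a smaller $\kappa$. Then use $\sqrt{mr}\le m+r^{1/q}$. ∎

### B.3 Proof of Proposition 3

The averages $k^{-1}\sum_{i<k}(i/k)^{r+r'}(\lambda\overline{\lambda'})^i$ tend to $1/(r+r'+1)$ if $\lambda=\lambda'$. Otherwise they tend to zero, by summation by parts. So the Gram matrix of $\Phi_k$ tends to a block diagonal matrix of Hilbert matrices, which is positive definite. Each $\phi$ is also bounded by $2^p$ on $[0,2k]$. This proves (a).

Applying (a) to each coordinate of $v'A_u^i$ gives the first formula in (b). The comparisons follow from it, from $\sum_\lambda B_{\lambda,0}=I$, and from $|A_u'^{\,i}v|_k^2\le3|v|_{3k}^2$. ∎

### B.4 Proof of Proposition 4

Drop the index $\sigma$. Reachability gives
$$p\sum_{i<k}A^iCA'^{\,i}\succeq\sum_{i\le k-p}A^i\Big(\sum_{l<p}A^lCA'^{\,l}\Big)A'^{\,i}\succeq c\Gamma_{k-p+1}\succeq c'\Gamma_k.$$
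The last step uses $A^{i+l}A'^{\,i+l}\preceq\|A\|^{2l}A^iA'^{\,i}$. This proves (10). We also have
$$\Gamma_{k'}\preceq K(k'/k)^{2p}\Gamma_k\qquad(k'\ge k), \tag{18}$$
by Proposition 3 for the unit-root block, and by boundedness for the stable block.

Fix $v\ne0$ and a block $[t_0,t_0+2k)$. For $t$ in its second half, condition $v'x(t)$ on $\mathcal F_{t_0}$. By (10), its variance is at least $c\,v'\Gamma_kv$. By (P2) and (18), its centered fourth moment is at most $K(v'\Gamma_kv)^2$. So (P1) gives $(v'x(t))^2\ge c\,v'\Gamma_kv$ with conditional probability at least $c$.

The fraction of such times lies in $[0,1]$ and has conditional mean at least $c$. It is therefore at least $c/2$ with conditional probability at least $c/2$. Applying (P3) to consecutive blocks gives
$$\mathbb P\big(v'V(\nu)v<c_1\nu\,v'\Gamma_kv\big)\le e^{-c\nu/k}. \tag{19}$$

Let $Z=(\nu\Gamma_k)^{-1/2}V(\nu)(\nu\Gamma_k)^{-1/2}$. Since $\mathbb EV(\nu)\preceq K\nu\Gamma_\nu$, Markov's inequality and (18) give $\|Z\|\le B:=Ke^L(\nu/k)^{2p}$, except with probability $e^{-L}$.

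Take a net of the unit sphere with mesh $\frac12\sqrt{c_1/B}$ and log-cardinality $O(L+\log(\nu/k))$. If $\nu/k\ge KL$, then (19) gives $|Z^{1/2}v|\ge\sqrt{c_1}$ throughout the net, except with probability $e^{-L}$. On both events, $Z\succeq(c_1/4)I$. ∎

### B.5 Proof of Proposition 5

(a) Condition on $\mathcal F_{jm}$ and put $B=K(\sqrt{mr}+m^\beta r^{1/\alpha})$. Apply Proposition 2(c) to the real and imaginary parts of each coordinate of $M_\phi$. Then $\max_{\phi,i}|M_\phi(i)|\le B$, except with probability $Ke^{-r}$.

Apply it again to the entries of the martingale differences
$$\phi(l)w(jm+l)M_\psi(l-1)'\,\mathbf 1\{|M_\psi(l-1)|\le B\}/B,$$
which are bounded in modulus by $|w(jm+l)|$. This gives $H_j\lesssim B^2$, except with probability $Ke^{-r}$. Replacing $r$ by a constant multiple proves the first claim.

Let $r_j$ be the least $r\ge1$ with $H_j\le K(mr+m^{2\beta}r^{2/\alpha})$. It is $\mathcal F_{(j+1)m}$-measurable, and $\mathbb P(r_j>r\mid\mathcal F_{jm})\le e^{-r}$ for $r\ge1$. Proposition 2(d), with $q=1$ and $q=\alpha/2$, gives with probability at least $1-6e^{-L}$
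$$\sum_{j<J}r_j\lesssim J+L,\qquad \sum_{j<J}r_j^{2/\alpha}\lesssim J+L^{2/\alpha}.$$
The second claim follows because $m^{2\beta}\le m$.

(b) Use (9), the binomial theorem, $\lambda^{-1}=\bar\lambda$ and Proposition 3(b). They give
$$v'A_u^{i'-l}=\sum_\phi\phi(l)c_\phi',\qquad v'A_u^{l-1-l'}=\sum_{\phi,\psi}\phi(l)\psi(l')c_{\phi\psi}'.$$
The coefficient vectors do not depend on $l,l'$ and have norm $O(|v|_m)$. The first identity proves (11).

For (12), write
$$v'x_u(jm+l-1)=v'A_u^{l-1}x_u(jm)+\sum_{l'=1}^{l-1}v'A_u^{l-1-l'}w_u(jm+l').$$
By Proposition 3(a), the first term is a combination of the $\phi(l)$ with coefficients $O(a_j)$. It contributes $O(a_j\sqrt{H_j})$. By the second identity above, the remaining term contributes a bounded number of submatrices of the $S_{\phi\psi}(i)$, applied to vectors of norm $O(|v|_m)$. ∎

### B.6 Proof of Proposition 6

Put $T=Jk$, $G=G_k$ and $\Lambda=Jk^2$. For vectors and matrices respectively, write
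$$|h|_\circ=|G^{-1/2}h|,\qquad \|S\|_\circ=\|SG^{-1/2}\|.$$
By duality, Proposition 3(b) gives
$$|h|_\circ\lesssim|h|,\qquad |B_{\lambda,r}h|_\circ\lesssim k^{-r}|h|,\qquad |A_u^ih|_\circ\lesssim|h|_\circ\quad(0\le i\le2k). \tag{20}$$
All constants in this proof are independent of $K_0$, which is fixed last.

*Step 1: confining the trajectory.* Use blocks of length $k$. Call block $j$ good if $H_j\le K_1k$ and $|x_u((j+1)k)|_\circ\le\sqrt k$.

Suppose $|x_u(jk)|_\circ\le\sqrt k$. By (10) and (20), fact (F3) applies conditionally to $\Gamma_{u,k}^{-1/2}x_u((j+1)k)$. Combining this with Proposition 5(a), for large $K_1$, block $j$ is good with conditional probability at least $c$.

Thus the first $J$ blocks are all good with probability at least $e^{-K_2J}$. On that event, (11), (12) and (20) give
$$\max_{t\le T}\big(|w(t)|+|x_u(t)|_\circ\big)\lesssim\sqrt k,\qquad \Big\|\sum_{t<T}w(t+1)x_u(t)'\Big\|_\circ\lesssim Jk. \tag{21}$$

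Apply Proposition 4 with $\nu=T$, level $(K_2+2)J$ and block length $\lfloor ck\rfloor$. By Proposition 3(b), it yields $V_u(T)\succeq c\Lambda G$, except with probability at most $e^{-K_2J}/2$. So this bound and (21) hold together on an $\mathcal F_T$-event of probability at least $e^{-KJ}$. Condition on a past in that event.

*Step 2: a resonant push.* Choose $\ell\ne0$ with $\ell A_u=\lambda\ell$. By (4), there is a real $g\in\mathrm{range}(R)$ with $\ell g_u\ne0$. Put $g_\lambda=B_{\lambda,0}g_u$, and define
$$\bar w(i)=a\operatorname{Re}(\lambda^i)g,\qquad 1\le i\le m.$$
The response of the unit-root block to this input is
$$\bar x(i)=a\operatorname{Re}\Big(\lambda^i\sum_{l<i}(\bar\lambda A_u)^lg_u\Big).$$

By (9) and (20), $|(\bar\lambda A_u)^lg_\lambda-g_\lambda|_\circ\lesssim l/k$ for $l\le m$. The matrix $\bar\lambda A_u-I$ is invertible on the other generalized eigenspaces. So the sum applied to $g_u-g_\lambda$ telescopes and has $|\cdot|_\circ$-norm $O(1)$. Therefore
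$$\big|\bar x(i)-ai\operatorname{Re}(\lambda^ig_\lambda)\big|_\circ\lesssim a(1+m^2/k),\qquad |\bar x(i)|_\circ\lesssim y\qquad(i\le m).$$

Define $g_*=\frac14\operatorname{Re}(\bar\lambda g_\lambda)$ if $\lambda$ is not real, and $g_*=\frac12\lambda g_\lambda$ otherwise. Since $\sum_{i<m}i\lambda^{2i}=O(m)$ when $\lambda^2\ne1$,
$$\sum_{i<m}i\operatorname{Re}(\lambda^{i+1})\operatorname{Re}(\lambda^ig_\lambda)=m^2g_*+O(m).$$
It follows that
$$\Big\|\sum_{i<m}\bar w(i+1)\bar x(i)'-y^2gg_*'\Big\|_\circ\lesssim y^2\Big(\frac1m+\frac mk\Big). \tag{22}$$
The vector $\ell$ annihilates the other generalized eigenspaces, so $\ell g_*\ne0$. Also $\ell G\ell^*=|\ell|^2$. Together with (20), these facts give $|g_*|_\circ\asymp1$.

*Step 3: the probability of the push.* Let $\mathbb Q$ translate $w(T+i)$ by $\bar w(i)$ for $1\le i\le m$. By (F2), its entropy cost is $O(m\min(a^2,a^\alpha))$.

Under $\mathbb Q$, the variables $\tilde w(i)=w(T+i)-\bar w(i)$ have the original noise law. They drive $\tilde x(i)=x_u(T+i)-\bar x(i)$ from the initial state $x_u(T)$. Use Proposition 5, with block length $k$, and Chebyshev's inequality. With $\mathbb Q$-probability at least $1/2$,
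$$\max_{1\le i\le m}\big(|\tilde w(i)|+|\tilde x(i)|_\circ\big)\lesssim\sqrt k,$$
$$\Big\|\sum_{i<m}\tilde w(i+1)\tilde x(i)'\Big\|_\circ\lesssim k,\qquad \Big\|\sum_{i<m}\tilde w(i+1)\bar x(i)'\Big\|_\circ\lesssim y\sqrt m .$$
By (F1), this event has conditional $\mathbb P$-probability at least $\frac14e^{-Km\min(a^2,a^\alpha)}$. On it, the remaining cross term $\sum_{i<m}\bar w(i+1)\tilde x(i)'$ has $\|\cdot\|_\circ$-norm $O(y\sqrt k)$.

Combine these estimates with (21), (22) and the constraints on $J,m,k,y$. We obtain
$$\|W'X_u-y^2gg_*'\|_\circ\lesssim \frac{y^2}{\sqrt{K_0}},\qquad c\Lambda G\preceq V_u\preceq K\Lambda G,$$
$$\max_{t\le n}|w(t)|\lesssim \frac{y}{\sqrt{K_0}},\qquad \max_{t\le n}|x_u(t)|_\circ\lesssim y.$$

*Step 4: removing the explosive block.* Intersect with the event of Lemma 3 for $\nu=n$, losing probability at most $e^{-cn}$. Put
$$\tilde S=W'(I-U_eU_e')X_u,\qquad \tilde V=X_u'(I-U_eU_e')X_u.$$
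By (6), $\|U_e'W\|\lesssim y/\sqrt{K_0}$ and $\|U_e'X_u\|_\circ\lesssim y$. Since $y^2\le\Lambda/K_0$, for large $K_0$ we get
$$\|\tilde S-y^2gg_*'\|_\circ\lesssim y^2/\sqrt{K_0},\qquad c\Lambda G\preceq\tilde V\preceq K\Lambda G.$$

The matrix $\tilde V$ is the Schur complement of $V_e$ in $V(n)$. Hence $V(n)\succ0$, and the unit-root columns of $\Delta_n$ equal $\tilde S\tilde V^{-1}$. Finally,
$$\begin{aligned}
\|\Delta_n\|\,|g_*|&\ge y^2|g|\,g_*'\tilde V^{-1}g_*-\|\tilde S-y^2gg_*'\|_\circ\,|G^{1/2}\tilde V^{-1}g_*|\\
&\ge\frac{y^2}{\Lambda}\Big(c-\frac K{\sqrt{K_0}}\Big).
\end{aligned}$$
Choosing $K_0$ sufficiently large completes the proof. ∎
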